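\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}

\title{The best attainable accuracy of a transform of Pearson's
correlation statistic for binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis found a transform of Pearson's statistic $R$ that cancels the smooth
$n^{-1/2}$ term in the error of the normal approximation at a given critical
value. It is determined here how small that error can be made when both
variables are binary. The transform may depend on the sample size $n$, and the
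one-sided level $\al\in(0,1/2)$ is fixed. The error is measured uniformly over
a compact interval $I$ of correlations, on which the four cell probabilities
are positive and Lipschitz. The smallest error is always at least a constant
times $n^{-3/2}$, and it is $n^{-3/2+o(1)}$ if $I\subset[0,1)$ or
$I\subset(-1,0)$. For every other $I$ it is $n^{-3/2+o(1)}$ along the primes,
whereas the worst sample sizes give $n^{-1-1/(2\mu)+o(1)}$. Here $\mu$ is the
larger irrationality exponent of the two marginal probabilities at
independence, with $\mu=\infty$ if one of them is rational. The main step is to
show that every nonzero value of $R$ has probability at most $n^{-3/2+o(1)}$,
nearly the same as a single central $2\times2$ table. Sharper estimates are
given for Pinelis's SquareV model. In that model, every twice continuously
differentiable transform not depending on $n$, including his, has an error of
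order at least $n^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

Tests for a correlation coefficient $\rho$ are often based on a statistic
\begin{equation*}
 \tau_{\psi,n}:=\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)\,\si(\rho)/\sqrt n},
\end{equation*}
where $R$ is Pearson's correlation of $n$ independent copies of a pair $(Y,Z)$,
$\si(\rho)^2/n$ is its asymptotic variance, and $\psi$ is a transform, such as
Fisher's $\tanh^{-1}$. One rejects when $\tau_{\psi,n}$ exceeds
$z:=\Phi^{-1}(1-\al)$. Here $\Phi$ and $\varphi$ denote the standard normal
distribution function and density, and $\al\in(0,1/2)$ is fixed throughout.

For any model parametrized by $\rho$, Pinelis \cite{Pin} constructed a transform
$\Psi_\al$ that makes the $n^{-1/2}$ term of the Bhattacharya--Ghosh expansion
\cite{BG} vanish at $z$ for all $\rho$. He worked out two examples. In the
first, the bivariate normal model, transforms can be refined by letting them
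depend on $n$, an idea going back to Hotelling \cite{Hot}; see also \cite{Vrb}.
The second is the SquareV model, in which $Y,Z\in\{-1,1\}$ and
\begin{equation}\label{eq:SV}
 \P_\rho(Y=i,\,Z=j)=(1+ij\rho)/4 .
\end{equation}
Here Cram\'er's condition, on which the expansion rests, fails. Moreover, $R$
is discrete, so that there must be a limit to the accuracy of any transform.
The purpose of this paper is to find that limit, for \eqref{eq:SV} and for
binary data in general.

Let $I=[\rho_0,\rho_1]$, where $-1<\rho_0<\rho_1<1$. By a \emph{binary model} we
mean a family $(\P_\rho)_{\rho\in I}$ of laws on $\{-1,1\}^2$ such that
$\P_\rho$ has correlation $\rho$ and its four cell probabilities are positive
Lipschitz functions of $\rho$. By a \emph{transform} we mean a $C^1$ function
on $(-1,1)$ with positive derivative, extended to $\pm1$ by monotonicity. We put
$R:=0$ on the exponentially unlikely event that a sample variance vanishes.
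The error of $\psi$ and the smallest possible error are
\begin{equation*}
 \Err_n(\psi):=\sup_{\rho\in I}|\P_\rho(\tau_{\psi,n}>z)-\al|,
 \qquad \Err_n^*:=\inf_\psi\Err_n(\psi).
\end{equation*}
The infimum is taken separately for each $n$.

It will be shown that in every binary model
\begin{equation}\label{eq:main1}
 \Err_n^*=n^{-3/2+o(1)}\qquad\text{if }0\notin(\rho_0,\rho_1].
\end{equation}
This covers all compact intervals of nonnegative correlations, the range
studied for the SquareV model in \cite{Pin}. In that model the $o(1)$ in
\eqref{eq:main1} costs at most a constant times the number of distinct prime
factors of $n$, while $\Err_n(\Psi_\al)$ is of order at least $n^{-1/2}$.
Hence, along the sample sizes $n=10^k$ used in \cite{Pin}, the error can be
reduced by a factor of order $n$, down to the exact optimal order $n^{-3/2}$.

If $0\in(\rho_0,\rho_1]$, the answer depends on arithmetic:
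\begin{equation}\label{eq:main2}
 \liminf_{n\to\infty}\frac{\ln\Err_n^*}{\ln n}=-\frac32,\qquad
 \limsup_{n\to\infty}\frac{\ln\Err_n^*}{\ln n}=-1-\frac1{2\mu}.
\end{equation}
Here $\mu\in[2,\infty]$ is the larger of the irrationality exponents of
$\P_0(Y=1)$ and $\P_0(Z=1)$, rational numbers being given the exponent
$\infty$. In the SquareV model on such an interval,
$\Err_n^*\sim2e^{-z^2/2}/(\pi n)$ for even $n$, whereas
$\Err_n^*=n^{-3/2+o(1)}$ for odd $n$.

These results rest on the bound
\begin{equation}\label{eq:main3}
 \max_{r\ne0}\P(R=r)\le n^{-3/2+o(1)},
\end{equation}
which holds uniformly over binary populations whose cell probabilities are
bounded away from $0$. Since $nR^2$ is Pearson's chi-square statistic for the
$2\times2$ table, the same bound holds for every positive value of that
statistic. A single table near the mean already has probability of order
$n^{-3/2}$. So \eqref{eq:main3} says that very few such tables can be tied.

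The effect of discreteness on tests for contingency tables is surveyed by
Agresti \cite{Agr}. For a binomial proportion it is of order $n^{-1/2}$
\cite{BCD}. Decrouez and Hall \cite{DH} showed that for sums of lattice sample
means it depends on arithmetic properties of the sample sizes. The closest
earlier work appears to be that of G\"otze and van Zwet \cite{GvZ} on the
self-normalized sum of variables uniform on $\{-1,0,1\}$. They found an atom of
order $n^{-1/2}$ at zero, atoms $O(1/n)$ elsewhere, and an oscillating term of
order $n^{-1/2}$ in the distribution function. The level sets of their
statistic are parabolas, whereas those of $R$ are quartic surfaces. For $R$, the
Berry--Esseen bound of Pinelis and Molzon \cite{PM} gives $O(n^{-1/2})$ in
\eqref{eq:main3}, and counting the tables with one margin fixed gives
$n^{-1+o(1)}$. We know of no earlier bound of the order \eqref{eq:main3}. Its
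proof uses a version of the determinant method of Bombieri and Pila \cite{BP}
and Heath-Brown \cite{HB}, with a divisibility property special to $R$.

Section~\ref{tables} counts tied tables and proves \eqref{eq:main3}.

Section~\ref{transforms} expresses $\Err_n^*$ through the atoms of $R$ and
proves \eqref{eq:main1}.

Section~\ref{zero} treats the atom at zero and proves \eqref{eq:main2}.

Section~\ref{square} is about the SquareV model, and Section~\ref{concl}
collects the conclusions.

\section{Tables with a given value of Pearson's statistic}\label{tables}

Let $d(m)$ and $\omega(m)$ be the numbers of divisors and of distinct prime
divisors of $m$, and let $v_p$ be the $p$-adic valuation. For $n\ge3$ put
\begin{equation*}
 L_n:=\exp(\ln n/\ln\ln n)=n^{o(1)}.
\end{equation*}
The letters $c,C$ denote positive constants that may change from line to line.
The classical divisor bound \cite[Theorem~317]{HW} gives, for each fixed $K$,
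\begin{equation}\label{eq:div}
 2^{\omega(m)}\le d(m)\le L_n^{C}\qquad\text{for }1\le m\le n^K .
\end{equation}

A \emph{table} is a $2\times2$ array $N=(N_{ij})$ of nonnegative integers with
total $n$; the index $1$ corresponds to the value $+1$ of $Y$ or $Z$. Let
$x_1,x_2$ be its row sums and $y_1,y_2$ its column sums. Write $x:=x_1$,
$y:=y_1$, $a:=N_{11}$. When the margins are positive,
\begin{equation}\label{eq:R}
 R=\frac{\delta}{\sqrt{x_1x_2y_1y_2}},\qquad \delta:=\det N=na-xy .
\end{equation}

Fix $\vp>0$. Take any $r\ne0$ and any intervals $J,J'$ of length $\sqrt n$.
Let $\mathcal T$ be the set of tables with all entries at least $\vp n$ and with
$x\in J$, $y\in J'$, $R=r$. We shall prove that $|\mathcal T|\le L_n^C$, with
$C$ depending only on $\vp$. We may assume that $\mathcal T$ is nonempty. Then
$r^2=A/B$ for coprime integers $0<A<B\le n^4$, and on $\mathcal T$
\begin{equation}\label{eq:surface}
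 B\delta^2=A\,x_1x_2y_1y_2 .
\end{equation}

\subsection{A determinant that must vanish}

For each prime $p\mid nB$, record the first index $i$ minimizing $v_p(x_i)$,
the first index $j$ minimizing $v_p(y_j)$, and the two minimal valuations. Call
this list the \emph{type} of the table. Since $x_1+x_2=y_1+y_2=n$, both minimal
valuations are at most $v_p(n)$. So there are at most
$4^{\omega(nB)}d(n)^2\le L_n^C$ types.

Cut $J\times J'$ into squares of side $\ell:=\eta\sqrt n$, where $1/\eta$ is an
integer to be chosen depending only on $\vp$. A \emph{class} consists of the
tables in $\mathcal T$ of one type that have $(x,y)$ in one square. There are at
most $L_n^C$ classes.

Take any five tables in a class. Write $\det(f_1,\dots,f_5)$ for the
determinant whose $k$th column lists the values of $f_k$ at these tables, and
let
\begin{equation*}
 D:=\det(1,x,y,a,xy).
\end{equation*}
By \eqref{eq:R}, $a=nF(x/n,y/n)$, where $F(u,v):=uv+r\sqrt{u(1-u)v(1-v)}$. The
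second derivatives of $F$ are bounded on $[\vp,1-\vp]^2$ uniformly in
$|r|\le1$. Let $(x_*,y_*)$ be the value of $(x,y)$ at the first table. By column
operations, replace the last four columns by $x-x_*$, $y-y_*$, the remainder in
the first-order Taylor expansion of $a$ at $(x_*,y_*)$, and $(x-x_*)(y-y_*)$.
Their entries are bounded by $\ell$, $\ell$, $C\ell^2/n$, and $\ell^2$. Hence,
for small enough $\eta$,
\begin{equation}\label{eq:small}
 |D|\le C\ell^6/n=C\eta^6n^2<n^2 .
\end{equation}

Next, divide the equation $(na-xy)^2=r^2xy(n-x)(n-y)$ by $xy$. This gives
\begin{equation*}
 (1-r^2)\,xy=-n^2\,\frac{a^2}{xy}+2na+r^2n(n-x-y),
\end{equation*}
and therefore
\begin{equation}\label{eq:key}
 \frac{(1-r^2)D}{n^2}=-\det\Big(1,x,y,a,\frac{a^2}{xy}\Big).
\end{equation}
We claim that this rational number is an integer. Its left side shows that no
prime $p\nmid nB$ divides its denominator.

Let $p\mid nB$. Interchanging the rows of all five tables replaces
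$(1,x,y,a,xy)$ by $(1,n-x,y,y-a,ny-xy)$, so it preserves $|D|$ and $r^2$. The
same holds for columns. As the tables have the same type, we may thus assume,
for this particular $p$, that both recorded indices are $1$. Then
$v_p(x)=\kappa$ and $v_p(y)=\kappa'$ are the same for all five tables. On the
right of \eqref{eq:key}, the entries of the five columns have valuations at
least $0$, $\kappa$, $\kappa'$, $0$, and $-\kappa-\kappa'$. So the determinant
has nonnegative valuation, and the claim follows.

By \eqref{eq:small}, the integer \eqref{eq:key} has absolute value less than
$1$. Since $r^2\neq1$, we conclude that $D=0$.

Thus the vectors $(1,x,y,a,xy)$ of a class span a space of dimension at most
$4$. So do their linear images $(x_1y_1,x_1y_2,x_2y_1,x_2y_2,\delta)$, which
have integer coordinates bounded by $n^2$. By Cramer's rule, there are integers
$b,b_{ij}$, not all zero and at most $24n^8$ in absolute value, such that
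\begin{equation}\label{eq:relation}
 b\,\delta=\sum_{i,j=1}^2b_{ij}\,x_iy_j\qquad\text{throughout the class.}
\end{equation}

\subsection{The number of tables in a class}

We first show that a class is covered by at most $L_n^C$ sets, on each of which
$x$ or $y$ is constant. There are two cases.

\emph{Case 1: some row or column of $(b_{ij})$ has no zero entry.} By symmetry,
assume that $b_{21}b_{22}\ne0$. Let $p\nmid nAB$ be a prime for which
$v_p(x_1)$ is odd. Then $p\nmid x_2$. By \eqref{eq:surface}, $p$ divides
$\delta$ and one of $y_1,y_2$. It does not divide the other one, say $y_j$.
Reducing \eqref{eq:relation} modulo $p$ gives $p\mid b_{2j}x_2y_j$, and so
$p\mid b_{2j}$.

Consequently $x=km^2$, where $k$ is a squarefree divisor of the fixed nonzero
integer $nABb_{21}b_{22}$. By \eqref{eq:div}, there are at most $L_n^C$ choices
of $k$. For a given $k$, consecutive numbers $km^2\ge\vp n$ differ by at least
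$2km\ge2\sqrt{\vp n}$, so at most $C$ of them lie in $J$. Thus $x$ takes at most
$L_n^C$ values.

\emph{Case 2: each row and each column of $(b_{ij})$ has a zero entry.} After
interchanging the columns if necessary, $b_{12}=b_{21}=0$. Put
$\lambda:=\delta/(xy)$. By \eqref{eq:surface}, $x_2y_2/(xy)=\lambda^2/r^2$, so
that \eqref{eq:relation} becomes
\begin{equation*}
 b\lambda=b_{11}+b_{22}\lambda^2/r^2 .
\end{equation*}
This equation is nontrivial and has at most two roots. Fix one of them. Then
the positive rational number $a/(xy)=(1+\lambda)/n$ is fixed. Its denominator
$q$ in lowest terms satisfies
\begin{equation*}
 q\mid xy,\qquad \vp n\le xy/a\le q\le n^2 .
\end{equation*}
Hence $q=q_1q_2$ with $q_1\mid x$ and $q_2\mid y$. There are $d(q)\le L_n^C$
factorizations of $q$. In each, one factor is at least $\sqrt{\vp n}$, which
leaves at most $C$ values for $x$ or at most $C$ values for $y$. This completes
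Case~2.

It remains to count the tables in $\mathcal T$ with a given $x$, the case of a
given $y$ being symmetric. Since $\delta\ne0$, equation \eqref{eq:surface}
determines the squarefree part $k$ of $y(n-y)$. Writing $y(n-y)=km^2$, we have
\begin{equation*}
 (n-2y)^2+k(2m)^2=n^2 .
\end{equation*}
The ring of integers of $\mathbb Q(\sqrt{-k})$ has at most $d(n^2)$ ideals of
norm $n^2$ and at most six units. So there are at most $6d(n^2)\le L_n^C$
values of $y$. Finally, $x$, $y$, and $r$ determine the table. Multiplying the
bounds proves the following.

\begin{theorem}\label{th:count}
For each $\vp>0$ there is a constant $C$ with this property. For all $n\ge3$,
all $r\ne0$, and all intervals $J,J'$ of length $\sqrt n$, at most $L_n^C$
tables with total $n$ and all entries at least $\vp n$ satisfy $x\in J$,
$y\in J'$, and $R=r$.
\end{theorem}

\subsection{Point probabilities}

Let $N$ be multinomial, with a vector $\pi$ of cell probabilities that are all
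at least $\vp$. For every table $\nu$,
\begin{equation}\label{eq:upper}
 \P(N=\nu)\le Cn^{-3/2}\exp(-c\|\nu-n\pi\|^2/n).
\end{equation}
Also, for fixed $K$ and large $n$,
\begin{equation}\label{eq:lower}
 \P(N=\nu)\ge c_K\,n^{-3/2}\qquad\text{if }\|\nu-n\pi\|\le K\sqrt n .
\end{equation}
To see these standard bounds, write $\P(N=\nu)=e^{-nH}\P'(N=\nu)$. Here $\P'$
has cell probabilities $\nu/n$, and $H$ is the Kullback--Leibler divergence of
$\nu/n$ from $\pi$, which lies between constant multiples of
$\|\nu/n-\pi\|^2$. If all entries of $\nu$ are at least $\vp n/2$, then
$\P'(N=\nu)$ is of exact order $n^{-3/2}$ by Stirling's formula. Otherwise
$H\ge c$, and \eqref{eq:upper} follows from $\P'(N=\nu)\le1$.

Tables with an entry below $\vp n/2$ have total probability at most $Ce^{-cn}$.
For the others, tile the $(x,y)$-plane by squares of side $\sqrt n$, indexed by
$(i,j)\in\Z^2$, with the square $(0,0)$ centered at the mean. For $r\neq0$,
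Theorem~\ref{th:count} and \eqref{eq:upper} show that the square $(i,j)$
contributes at most $L_n^Cn^{-3/2}e^{-c(i^2+j^2)}$ to $\P(R=r)$. These bounds
are summable.

In the other direction, take two distinct tables with the same margins, within
a bounded distance of $n\pi$. At least one has $\delta\ne0$, and
\eqref{eq:lower} applies to it. We have proved

\begin{theorem}\label{th:atoms}
For each $\vp>0$ there are $c,C>0$ such that, for all large $n$ and every binary
population whose four cell probabilities are at least $\vp$,
\begin{equation*}
 c\,n^{-3/2}\le\max_{r\ne0}\P(R=r)
 \le n^{-3/2}\exp\Big(\frac{C\ln n}{\ln\ln n}\Big).
\end{equation*}
\end{theorem}

\section{The smallest error of a transform of Pearson's statistic}
\label{transforms}

Fix a binary model, with cell probabilities $\pi(\rho)$. From now on, constants
may depend on the model and on $\al$. If $\tilde Y,\tilde Z$ are the
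standardized variables, then $\si(\rho)$ is the standard deviation of
$\tilde Y\tilde Z-\frac\rho2(\tilde Y^2+\tilde Z^2)$. It is continuous in
$\rho$. It is also positive, since this function of $(Y,Z)$ has a nonzero mixed
difference on $\{-1,1\}^2$. The central limit theorem and the delta method,
applied along convergent sequences in $I$, give
\begin{equation}\label{eq:clt}
 \sup_{\rho\in I}\,\sup_{t\in\R}
 \big|\P_\rho\big(\sqrt n\,(R-\rho)\le t\si(\rho)\big)-\Phi(t)\big|\to0 .
\end{equation}

Call $r$ a \emph{quantile at} $\rho$ if $\P_\rho(R>r)\le\al\le\P_\rho(R\ge r)$.
By \eqref{eq:clt}, every quantile at $\rho$ satisfies
\begin{equation}\label{eq:quantile}
 r=\rho+\frac{z\si(\rho)+o(1)}{\sqrt n},
\end{equation}
uniformly in $\rho\in I$. For such an $r$,
\begin{equation}\label{eq:m}
\begin{aligned}
 m_n(\rho)&:=\min_{\gamma\in\R}|\P_\rho(R>\gamma)-\al|\\
 &\phantom{:}=\min\{\al-\P_\rho(R>r),\ \P_\rho(R\ge r)-\al\}
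 \le\tfrac12\P_\rho(R=r).
\end{aligned}
\end{equation}

Let us show that, for all large $n$,
\begin{equation}\label{eq:reduction}
 \Err_n^*=\sup_{\rho\in I}m_n(\rho),
\end{equation}
and that polynomials suffice in the infimum defining $\Err_n^*$. The inequality
``$\ge$'' holds because $\{\tau_{\psi,n}>z\}$ always has the form
$\{R>\gamma\}$.

For the converse, note that $\sup_I m_n\to0$ by \eqref{eq:clt}. Take any $\eta$
with $\sup_I m_n<\eta<\frac12\min(\al,\frac12-\al)$, and let
\begin{equation*}
 U:=\{(\rho,\gamma)\in I\times\R\colon
 \P_\rho(R\ge\gamma)<\al+\eta,\ \ \P_\rho(R>\gamma)>\al-\eta\}.
\end{equation*}
The statistic $R$ has finitely many values, whose probabilities are continuous
in $\rho$. Hence $U$ is relatively open. Its section at each $\rho$ is an
interval. That interval is nonempty, as one sees by slightly increasing a
minimizer in \eqref{eq:m}. For large $n$ it lies in $(\rho,1)$, because
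$\P_\rho(R\ge\rho)\to1/2$ uniformly and $\P_\rho(R>1)=0$. Patching constant
local selections by a partition of unity gives a continuous function
$\gamma(\rho)$ with graph in $U$.

Put $\beta(\rho):=z\si(\rho)/\sqrt n>0$. We seek a positive continuous function
$u$ with
\begin{equation}\label{eq:volterra}
 \beta(\rho)\,u(\rho)=\int_\rho^{\gamma(\rho)}u(t)\,dt,\qquad\rho\in I .
\end{equation}
On $[\rho_1,1]$, set $u(t):=e^{\lambda(t-\rho_1)}$, choosing $\lambda\in\R$ so
that \eqref{eq:volterra} holds at $\rho_1$. On $I$, the equation then reads
$u=g+Vu$, where $g\ge0$ is a known continuous function, $g(\rho_1)=1$, and
\begin{equation*}
 (Vu)(\rho):=\frac1{\beta(\rho)}\int_\rho^{\min(\gamma(\rho),\rho_1)}u(t)\,dt .
\end{equation*}
The positive operator $V$ on $C(I)$ satisfies
$\|V^k\|\le(2/\min\beta)^k/k!$. So $u:=\sum_{k\ge0}V^kg$ is a continuous
nonnegative solution with $u(\rho_1)=1$. It has no zeros, since
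\eqref{eq:volterra} would fail at the largest one. Extend $u$ to $[-1,\rho_0]$
by the constant $u(\rho_0)$.

Now approximate $u$ uniformly on $[-1,1]$ by a positive polynomial $\tilde u$.
Let $\tilde\gamma(\rho)$ be the upper limit for which \eqref{eq:volterra} holds
with $\tilde u$ in place of $u$. As $\min u>0$ and $\max\gamma<1$, the function
$\tilde\gamma$ exists for all close enough approximations and converges
uniformly to $\gamma$. So its graph eventually lies in $U$. For an
antiderivative $\psi$ of $\tilde u$ we have
$\{\tau_{\psi,n}>z\}=\{R>\tilde\gamma(\rho)\}$, whence $\Err_n(\psi)\le\eta$.
This proves \eqref{eq:reduction}.

For lower bounds we need equality in \eqref{eq:m}. Let $r_n$ stay in a compact
subset of $(\rho_0,\rho_1]$. The expression
$\P_\rho(R>r_n)+\frac12\P_\rho(R=r_n)$ is continuous in $\rho$. By
\eqref{eq:clt}, it tends to $0$ at $\rho=\rho_0$ and to $1/2$ at $\rho=r_n$. So
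for large $n$ it equals $\al$ at some $\bar\rho_n\in I$. Then $r_n$ is a
quantile at $\bar\rho_n$, and \eqref{eq:quantile}--\eqref{eq:reduction} give
\begin{equation}\label{eq:cross}
 \Err_n^*\ge\tfrac12\P_{\bar\rho_n}(R=r_n),\qquad
 \bar\rho_n=r_n+O(n^{-1/2}).
\end{equation}

Let $\rho_*$ be the midpoint of $I$. Choose a table $\nu=n\pi(\rho_*)+O(1)$, and
let $r_n=\rho_*+O(1/n)$ be its value of $R$. Since $\pi(\cdot)$ is Lipschitz,
$\|\nu-n\pi(\bar\rho_n)\|=O(\sqrt n)$. Therefore $\Err_n^*\ge cn^{-3/2}$, by
\eqref{eq:cross} and \eqref{eq:lower}.

Finally, if $\rho_0\ge0$ or $\rho_1<0$, then by \eqref{eq:quantile} no quantile
is zero for large $n$. Theorem~\ref{th:atoms} then bounds \eqref{eq:m}. We have
arrived at

\begin{theorem}\label{th:general}
In any binary model and for any $\al\in(0,1/2)$, one has
$\Err_n^*\ge cn^{-3/2}$ for all large $n$. If $0\notin(\rho_0,\rho_1]$, then for
all large $n$ there is a polynomial transform $\psi_n$ with
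\begin{equation*}
 \Err_n(\psi_n)\le n^{-3/2}\exp\Big(\frac{C\ln n}{\ln\ln n}\Big).
\end{equation*}
\end{theorem}

\section{Binary models near independence}\label{zero}

Suppose now that $\rho_0<0\le\rho_1$. Uncorrelated binary variables are
independent, so $\si(0)=1$. Let $I_n$ be the set of those $\rho\in I$ at which
$0$ is a quantile. By \eqref{eq:quantile},
\begin{equation}\label{eq:In}
 \rho=-\frac{z+o(1)}{\sqrt n}\qquad\text{uniformly for }\rho\in I_n .
\end{equation}
Apply \eqref{eq:m}--\eqref{eq:cross} with $r_n=0$. For large $n$, the set $I_n$
is nonempty and
\begin{equation}\label{eq:sandwich}
 \inf_{\rho\in I_n}\P_\rho(R=0)\le2\Err_n^*\le
 \max\Big\{\sup_{\rho\in I_n}\P_\rho(R=0),\
 \sup_{\rho\in I,\,r\ne0}\P_\rho(R=r)\Big\}.
\end{equation}

For $\theta\in(0,1)$, let $\mu(\theta)$ be the supremum of the $\kappa$ such that
$|\theta-k/h|\le h^{-\kappa}$ for infinitely many pairs of positive integers
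$(k,h)$. This is the usual irrationality exponent for irrational $\theta$, and
it is $\infty$ for rational $\theta$. By Dirichlet's theorem, $\mu(\theta)\ge2$.
Put
\begin{equation*}
 \theta_1:=\P_0(Y=1),\qquad\theta_2:=\P_0(Z=1),\qquad
 \mu:=\max\{\mu(\theta_1),\mu(\theta_2)\}.
\end{equation*}

A table with positive margins has $R=0$ exactly when $na=xy$. This is impossible
for prime $n$, in which case $\P_\rho(R=0)$ is exponentially small.

For general $n$ and $\rho\in I_n$, it follows from \eqref{eq:upper} and
\eqref{eq:In} that, outside an event of probability $O(n^{-2})$,
\begin{equation}\label{eq:window}
 |x-n\theta_1|\le\sqrt n\ln n,\qquad|y-n\theta_2|\le\sqrt n\ln n .
\end{equation}
If $n\mid xy$, then $n=gh$ with $g\mid x$ and $h\mid y$. Fix such a
factorization, with $h\le\sqrt n\le g$, say; the other case is symmetric. It
accounts for at most $C\sqrt n\,(\ln n)^2/h$ pairs $(x,y)$ in
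\eqref{eq:window}. If it accounts for any, then $x/n$ is a fraction with
denominator $h$ within $(\ln n)/\sqrt n$ of $\theta_1$.

When $\mu<\kappa<\infty$, we have $|\theta_1-k/h|\ge ch^{-\kappa}$ for all
$k,h$. This forces $h\ge c(\sqrt n/\ln n)^{1/\kappa}$. When $\mu=\infty$, we
simply use $h\ge1$. Each table has probability $O(n^{-3/2})$, and there are
$d(n)$ factorizations. Hence
\begin{equation*}
 \sup_{\rho\in I_n}\P_\rho(R=0)\le n^{-1-1/(2\mu)+o(1)} .
\end{equation*}

For the reverse bound, suppose that $\mu=\mu(\theta_1)$, and let $1<\kappa<\mu$.
Take pairs $(k,h)$ with $h\to\infty$ and $|\theta_1-k/h|\le h^{-\kappa}$. Put
\begin{equation*}
 n:=h\lceil h^{2\kappa-1}\rceil\sim h^{2\kappa},\qquad
 x:=nk/h=n\theta_1+O(\sqrt n).
\end{equation*}
At least $\sqrt n/h$ multiples $y$ of $h$ lie within $\sqrt n$ of $n\theta_2$.
For each of them, the numbers $x_iy_j/n$ are integers. They form a table with
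$R=0$, at distance $O(\sqrt n)$ from $n\pi(\rho)$ for all $\rho\in I_n$. By
\eqref{eq:lower}, along these $n$,
\begin{equation*}
 \inf_{\rho\in I_n}\P_\rho(R=0)\ge\frac c{nh}\ge c\,n^{-1-1/(2\kappa)} .
\end{equation*}
Let $\kappa\uparrow\mu$. Together with \eqref{eq:sandwich} and
Theorems~\ref{th:atoms} and \ref{th:general}, these estimates establish

\begin{theorem}\label{th:zero}
In any binary model with $0\in(\rho_0,\rho_1]$ and for any $\al\in(0,1/2)$,
\begin{equation*}
 \liminf_{n\to\infty}\frac{\ln\Err_n^*}{\ln n}=-\frac32,\qquad
 \limsup_{n\to\infty}\frac{\ln\Err_n^*}{\ln n}=-1-\frac1{2\mu}.
\end{equation*}
The lower limit is attained along the primes.
\end{theorem}

The upper limit is thus $-1$ if either margin is rational, and it is $-5/4$ for
Lebesgue-almost all $(\theta_1,\theta_2)$.

\section{SquareV model}\label{square}

In the model \eqref{eq:SV}, $\si(\rho)=\sqrt{1-\rho^2}$. A table is determined
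by the three integers
\begin{equation*}
 s:=\sum_{i=1}^nY_i,\qquad t:=\sum_{i=1}^nZ_i,\qquad w:=\sum_{i=1}^nY_iZ_i .
\end{equation*}
Put $S:=s^2+t^2$. Since $s$ and $t$ have mean zero, \eqref{eq:upper} bounds the
probability of a table by
\begin{equation}\label{eq:weight}
 Cn^{-3/2}e^{-cS/n},
\end{equation}
uniformly in $\rho\in I$. For $|s|,|t|<n$,
\begin{equation}\label{eq:RSV}
 R=\frac{nw-st}{\sqrt{(n^2-s^2)(n^2-t^2)}} .
\end{equation}
The denominator lies in $[n^2-S,n^2]$, and so
\begin{equation}\label{eq:near}
 |nw-st-n^2R|\le|R|\,S,\qquad |nR-w|\le\frac{3S}{2n}.
\end{equation}
The second inequality also holds when $\max(|s|,|t|)=n$, since then $R=0$ and
$S\ge n^2$.

\subsection{A transform not depending on $n$ leaves an error of order at least
$n^{-1/2}$}

The obstruction is a lattice oscillation of the kind found in \cite{GvZ}. Fix a
$C^2$ transform $\psi$, and define $\gamma_n(\rho)$ by
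\begin{equation*}
 \psi(\gamma_n(\rho))=\psi(\rho)+z\si(\rho)\psi'(\rho)/\sqrt n .
\end{equation*}
The rejection event is $\{R>\gamma_n(\rho)\}$. Uniformly on $I$, we have
$\sqrt n(\gamma_n(\rho)-\rho)\to z\si(\rho)$ and, by differentiation,
$\gamma_n'(\rho)\to1$.

Let $\rho_*$ be the midpoint of $I$, and put $\si_*:=\si(\rho_*)$. Choose
integers $k_n=n\rho_*+O(1)$ of the same parity as $n$. For $u\in[0,2)$, define
$\rho_{n,u}$ by $n\gamma_n(\rho_{n,u})=k_n+u$. Then $\rho_{n,u}\to\rho_*$ and
$n(\rho_{n,u}-\rho_{n,0})\to u$. We compare the rejection probabilities at
$\rho_{n,u}$ and $\rho_{n,0}$.

Let $\Omega_n:=\{nR>k_n+u\}$. Differentiating the likelihood gives
\begin{equation}\label{eq:score}
 \frac{d}{d\rho}\P_\rho(\Omega_n)
 =\frac{\E_\rho[(w-n\rho)1_{\Omega_n}]}{1-\rho^2}
 =\sqrt n\,\Big(\frac{\varphi(z)}{\si_*}+o(1)\Big),
\end{equation}
uniformly for $\rho\in[\rho_{n,0},\rho_{n,u}]$. The last equality follows from
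the central limit theorem for $w$, since $(w-n\rho)/\sqrt n$ has bounded
variance and $nR-w$ is bounded in probability by \eqref{eq:near}.

Now take $\rho=\rho_{n,0}$. By the binomial local limit theorem,
$\sqrt n\,\P_\rho(w=k_n+2j)$ is bounded uniformly in $j\in\Z$ and tends to
$2\varphi(z)/\si_*$ for each $j$. Given $w$, the variables $(s\pm t)/2$ are
independent sums of $(n\pm w)/2$ independent symmetric signs. Expanding
\eqref{eq:RSV}, we see that conditionally on $w=k_n+2j$,
\begin{equation*}
 nR-w=-\frac{st}n+\frac{wS}{2n^2}+o_{\P}(1)\ \Longrightarrow\
 Q:=\frac{\si_*^2}2\,(G_1^2-G_2^2),
\end{equation*}
where $G_1,G_2$ are independent standard normal variables. Moreover,
$\E(S^2\mid w)\le Cn^2$. So \eqref{eq:near} bounds the conditional probability
of $\{k_n<nR\le k_n+u\}$ by $C/(1+j^2)$. Summing over $j$ by dominated
convergence,
\begin{equation}\label{eq:slab}
 \sqrt n\,\P_{\rho_{n,0}}(k_n<nR\le k_n+u)\to
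 \frac{2\varphi(z)}{\si_*}\,\P(Q\bmod2\in(0,u]).
\end{equation}

By \eqref{eq:score} and \eqref{eq:slab}, the difference of the two rejection
probabilities, multiplied by $\sqrt n$, tends to
\begin{equation*}
 \frac{\varphi(z)}{\si_*}\,\big(u-2\P(Q\bmod2\in(0,u])\big).
\end{equation*}
This is nonzero for some $u$. Indeed,
$\E e^{i\pi Q}=(1+\pi^2\si_*^4)^{-1/2}\ne0$, so $Q\bmod2$ is not uniform. The
difference is at most $2\Err_n(\psi)$ in absolute value, which proves

\begin{theorem}\label{th:fixed}
In the SquareV model on $I$, for any $\al\in(0,1/2)$, there is a constant $c>0$
such that $\liminf_{n}\sqrt n\,\Err_n(\psi)\ge c$ for every $C^2$ transform
$\psi$ not depending on $n$. In particular, this holds for $\psi=\Psi_\al$.
\end{theorem}

\subsection{A sharper bound on the nonzero atoms}

In this model, the factor $L_n^C$ in Theorem~\ref{th:atoms} can be replaced by
$C\omega(n)$. We compare the size of differences of solutions with their
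divisibility. This idea was used by Cilleruelo and C\'ordoba \cite{CC} for
lattice points on arcs, and by Konyagin and Steger \cite{KS} for roots of
congruences in short intervals.

Fix $w$ and a value $r$ of $R$ with $0<|r|<1$. Write $r^2=A/B$ in lowest terms,
and put
\begin{equation*}
 M:=\frac{r^2n^2}{1-r^2}=\frac{An^2}{B-A},\qquad \xi:=st-\frac{nw}{1-r^2}.
\end{equation*}
Squaring \eqref{eq:RSV} and completing the square in $st$ gives
\begin{equation}\label{eq:parabola}
 \frac{\xi^2}M=n^2-S+\frac{Bw^2}{B-A}.
\end{equation}
We claim that an interval of length less than $\sqrt M/2$ contains at most
$\omega(n)+1$ values of $\xi$ coming from tables with these $w$ and $r$.

Let $\xi_1,\dots,\xi_m$ be distinct values in such an interval. Then
$\xi_i-\xi_j\in\Z$ and, by \eqref{eq:parabola}, $\xi_i^2-\xi_j^2\in M\Z$. Put
$e_p:=v_p(M)/2$. For each prime $p$ we shall find a number $\lambda_p\ge0$,
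equal to zero unless $p\mid n$, and signs $\vp_{p,i}$ such that
\begin{equation}\label{eq:signs}
 v_p\big(2(\xi_i-\xi_j)\big)\ge e_p+\lambda_p\,\vp_{p,i}\,\vp_{p,j}.
\end{equation}

If $e_p\le0$, or if $v_p(\xi_i)\ge e_p$ for all $i$, take $\lambda_p=0$. This
covers every $p\nmid n$. Indeed, for such a prime $e_p>0$ implies $p\mid A$ and
hence $p\nmid B-A$, so that the right side of \eqref{eq:parabola} has
nonnegative valuation.

In the remaining case, some $\xi_i$ has valuation $e_p-\lambda_p$ with
$\lambda_p>0$. Since $v_p(\xi_i^2-\xi_j^2)\ge2e_p$, all of them have this
valuation. The two factors of $(\xi_i-\xi_1)(\xi_i+\xi_1)$ differ by $2\xi_1$,
so one of them has valuation at most $e_p-\lambda_p+v_p(2)$. Write the other as
$\xi_i-\vp_{p,i}\xi_1$. Its valuation is at least $e_p+\lambda_p-v_p(2)$, which
gives \eqref{eq:signs} for equal signs. For opposite signs, \eqref{eq:signs}
follows from $v_p(\xi_i-\xi_j)\ge e_p-\lambda_p$.

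Multiply \eqref{eq:signs} by $\ln p$ and sum over all primes. For $i\ne j$,
\begin{equation*}
 \sum_{p\mid n}\vp_{p,i}\,\vp_{p,j}\,\lambda_p\ln p
 \le\ln\frac{2|\xi_i-\xi_j|}{\sqrt M}<0 .
\end{equation*}
So the $m$ vectors $(\vp_{p,i}\sqrt{\lambda_p\ln p}\,)_{p\mid n}$ have pairwise
negative inner products. At most $k+1$ vectors in $\R^k$ can have this property
(see \cite{Ran}), and the claim follows.

Now count the tables with $R=r$ and $S\le Kn$, where $K$ is a positive integer.
By \eqref{eq:near}, there are at most $3K+1$ values of $w$. For each of them,
$st$ lies in an interval of length $2|r|Kn\le2K\sqrt M$. By the claim, it takes
at most $(4K+1)(\omega(n)+1)$ values. By \eqref{eq:parabola}, $w$ and $st$
determine $S$. They therefore determine $(s\pm t)^2$, which leaves at most four
pairs $(s,t)$. The count is thus at most $CK^2\omega(n)$.

Sum \eqref{eq:weight} over the shells $(K-1)n\le S\le Kn$. The values $R=\pm1$
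require an empty cell and have exponentially small probability. The result is
\begin{equation}\label{eq:omega}
 \sup_{\rho\in I,\,r\ne0}\P_\rho(R=r)\le C\omega(n)\,n^{-3/2}.
\end{equation}

\subsection{The smallest error for even and odd sample sizes}

Let $0\in(\rho_0,\rho_1]$ and $\rho\in I_n$. Up to an exponentially unlikely
event, $R=0$ means $nw=st$. If $st\ne0$, write $n=gh$ with $g\mid s$ and
$h\mid t$. The sum of $e^{-cs^2/n}$ over the nonzero multiples $s$ of $g$ is at
most $C\sqrt n/g$. Hence, by \eqref{eq:weight},
\begin{equation}\label{eq:nonaxis}
 \P_\rho(nw=st\ne0)\le Cn^{-3/2}\sum_{gh=n}\frac{\sqrt n}g\,\frac{\sqrt n}h
 =C\,d(n)\,n^{-3/2}.
\end{equation}
For odd $n$, both $s$ and $t$ are odd, and there is no other contribution.

For even $n$, we must add the events $\{s=w=0\}$ and $\{t=w=0\}$, whose
intersection has probability $O(n^{-3/2})$. Each of $Y,Z$ is independent of
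$YZ$. So, by \eqref{eq:In}, each of the two events has probability
\begin{equation}\label{eq:axis}
 \binom n{n/2}^24^{-n}(1-\rho^2)^{n/2}\sim\frac{2e^{-z^2/2}}{\pi n}.
\end{equation}

Lastly, the atom at zero can be large even for odd $n$. Let $m$ be the product
of the first $k$ odd primes, and let $n=m^2$. By Chebyshev's estimates,
$k\ge c\ln n/\ln\ln n$. For large $k$, some interval $[2^j,2^{j+1})$ thus
contains at least $2^k/(1+\log_2m)\ge L_n^c$ divisors $g$ of $m$. Let $g_0$ be
one of them, and put
\begin{equation*}
 s:=mg/g_0,\qquad t:=mg_0/g,\qquad w:=1 .
\end{equation*}
Then $s,t$ are odd integers not exceeding $2\sqrt n$, and $st=nw$. These values
correspond to the table with the integer entries $(s\pm1)(t\pm1)/4$. By
\eqref{eq:lower}, $\P_\rho(R=0)\ge n^{-3/2}L_n^c$ along this sequence of $n$.

Insert these estimates and \eqref{eq:omega} into \eqref{eq:reduction} and
\eqref{eq:sandwich}. With the lower bound of Theorem~\ref{th:general}, they
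yield

\begin{theorem}\label{th:square}
Consider the SquareV model on $I=[\rho_0,\rho_1]$, with $\al\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $0\notin(\rho_0,\rho_1]$, then for all large $n$
\begin{equation*}
 c\,n^{-3/2}\le\Err_n^*\le C\omega(n)\,n^{-3/2}.
\end{equation*}
\item[(ii)] If $0\in(\rho_0,\rho_1]$, then
\begin{equation*}
 \Err_n^*\sim\frac{2e^{-z^2/2}}{\pi n}
 \qquad\text{as $n\to\infty$ through even values,}
\end{equation*}
whereas $cn^{-3/2}\le\Err_n^*\le Cd(n)\,n^{-3/2}$ for all large odd $n$.
Moreover, $\Err_n^*\ge n^{-3/2}\exp(c\ln n/\ln\ln n)$ for infinitely many odd
$n$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{concl}

For binary data, the accuracy that a transform of $R$ can give to the normal
approximation is decided by the ties among $2\times2$ tables.
Theorem~\ref{th:count} shows that ties at nonzero values are rare. As a result,
on compact intervals of nonnegative or of negative correlations, the smallest
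error in every binary model is $n^{-3/2+o(1)}$. On the other intervals, the ties
at zero matter. For the worst sample sizes they raise the error to
$n^{-1-1/(2\mu)+o(1)}$.

In the SquareV model, cancelling the smooth Edgeworth term as in \cite{Pin}
leaves an error of order at least $n^{-1/2}$, and no $C^2$ transform avoids this
without depending on $n$. For nonnegative correlations, the smallest error has
exact order $n^{-3/2}$ along any sequence of sample sizes with boundedly many
distinct prime factors.

Two questions are not settled here. We do not know whether the factors $L_n^C$
in Theorem~\ref{th:atoms} and $\omega(n)$ in Theorem~\ref{th:square}(i) can be
replaced by constants. Also, the polynomial transforms of
Section~\ref{transforms} are built from the exact distribution of $R$, and no
bound on their degree has been given.

\end{document}
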